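\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\wk}{\mathrm{w*}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spand}{span}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Helly numbers for zero duality gap\\ in convex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
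\maketitle

\begin{abstract}
We determine how many summands it takes to cause a duality gap. For convex
functions on $\RR^d$, the condition of Borwein, Burachik and Yao, which
characterizes zero duality gap under all linear perturbations, holds for a
finite family as soon as it holds for all subfamilies with at most $d$ members.
In particular, a sum of closed convex sets in $\RR^d$ is closed if its partial
sums with at most $d$ terms are closed. For the closed epigraph condition, the
subdifferential sum rule and the maximality of a sum of monotone operators, the
corresponding number is $d+1$. Moreover, every failure can be traced to at most
$2d-2$, respectively $2d$, summands which fail no matter which of the others
are added. We also bound the size of the gap by that of small subfamilies. All
the constants are best possible. The results on functions hold in Banach
spaces, with a codimension in place of the dimension.
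\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:}\\
Primary 90C46, 52A35; Secondary 49J52, 47H05, 90C25.

\medskip
\noindent{\bfseries Keywords:} Bertsekas Constraint Qualification, closed
epigraph condition, Helly number, infimal convolution, maximally monotone
operator, Minkowski sum, zero duality gap.

\section{Introduction}

Whether a convex program has the same value as its dual depends on how the
pieces of its objective meet at the boundaries of their domains. Let
$f_1,\ldots,f_m$ be proper lower semicontinuous convex functions on a Banach
space $X$ whose domains have a common point. For $x^*\in X^*$, consider
\begin{align*}
(P)\qquad &v_P(x^*):=\inf_{x\in X}\Big\{\sum_{i=1}^m f_i(x)-\scal{x}{x^*}\Big\},\\
(D)\qquad &v_D(x^*):=\sup\Big\{-\sum_{i=1}^m f_i^*(x_i^*)\ \Big|\ \sum_{i=1}^m x_i^*=x^*\Big\}.
\end{align*}
In extended monotropic programming, Bertsekas \cite{Ber} and Bo\c{t} and Csetnek
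\cite{BotCse} obtained a zero duality gap from the requirement that
\begin{equation}\label{BCQ}
\partial_\varepsilon f_1(x)+\cdots+\partial_\varepsilon f_m(x)
\ \text{ is weak$^*$ closed}
\end{equation}
for all $\varepsilon>0$ and all $x$ in the common domain. This is the
\emph{Bertsekas Constraint Qualification}. The \emph{closed epigraph condition}
of Burachik and Jeyakumar \cite{BurJey} (see also \cite{BotWan}) asks that
\begin{equation}\label{CEC}
\epi f_1^*+\cdots+\epi f_m^*\ \text{ is weak$^*$ closed}.
\end{equation}
It gives dual attainment as well, and with it the sum rule
\begin{equation}\label{SR}
\partial(f_1+\cdots+f_m)(x)=\partial f_1(x)+\cdots+\partial f_m(x).
\end{equation}
Borwein, Burachik and Yao \cite[Theorem~3.2]{BBY} proved that $v_P=v_D$ on $X^*$
if and only if there is $K>0$ such that, for all $\varepsilon>0$ and all $x$ in
the common domain,
\begin{equation}\label{BBY}
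\overline{\sum_{i=1}^m\partial_\varepsilon f_i(x)}^{\,\wk}
\subseteq\sum_{i=1}^m\partial_{K\varepsilon}f_i(x).
\end{equation}

These conditions involve all $m$ functions at once and, unlike interiority
conditions, they do not pass to subfamilies. For instance, adding the indicator
function of a point of the common domain removes any duality gap. We ask about
the opposite direction: \emph{if a large family has a duality gap, must a small
subfamily already have one?}

The answer is yes, in two senses. Suppose that a family on $\RR^d$ fails one of
the conditions above. Then it has a \emph{witness} of bounded size, that is, a
subfamily which fails the same condition. It also has a \emph{persistent
witness} of bounded size, that is, a subfamily $W$ such that every subfamily
containing $W$ fails. For $d\ge2$ the optimal bounds are as follows.
\begin{center}
\begin{tabular}{l|c|c}
Condition & Witness & Persistent witness\\ \hline
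Zero duality gap, equivalently \eqref{BBY} & $d$ & $2d-2$\\
Condition \eqref{BCQ} at given $x$ and $\varepsilon$ & $d$ & $2d-2$\\
Closedness of a sum of closed convex sets & $d$ & $2d-2$\\ \hline
Closed epigraph condition \eqref{CEC} & $d+1$ & $2d$\\
Sum rule \eqref{SR} at a given $x$ & $d+1$ & $2d$\\
Maximality of a sum of monotone operators & $d+1$ & $2d$
\end{tabular}
\end{center}
In addition, if $m\geq d$ and no subfamily with at most $d$ members has a gap
larger than $\delta$, then the whole family has no gap larger than
$(m-d+1)\delta$, and this is optimal. Our main result (Theorem~\ref{main})
holds in Banach spaces. There the governing quantity is the codimension of the
common domain in the individual domains.

Helly's theorem \cite{DGK} has long been used in optimization to discard all
but a few \emph{constraints}; see Levin \cite{Lev} and, more recently,
\cite{BCCWW}. That argument covers indicator functions, and Carath\'eodory's
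theorem covers sums of cones. In a general sum no term can be discarded,
because each one contributes to the value. Known criteria for closedness, such
as \cite[Section~9]{Rock} and \cite{Pat}, and recent duality theorems for sums
of many functions \cite{DGV,HKL}, place their hypotheses on the family as a
whole. We know of no earlier Helly-type theorem for the conditions in the table
in this generality.

The proof has two ingredients. The first is a selection lemma for convex cones.
It uses Radon's partition argument, and is close to Reay's decomposition of
positive bases \cite{Reay} and to the results of Katchalski \cite{Kat} and
B\'ar\'any \cite{Bar} on dimensions of intersections. The second is a version of
the Attouch--Brezis theorem for two \emph{overlapping} subfamilies. In it we
restrict functions to the affine hull of a common domain, an idea taken from
facial reduction \cite{BW} (see also \cite{Sco}).

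Section~\ref{sec:pre} fixes notation and lists the facts we use.
Section~\ref{sec:main} contains the main theorem, its finite dimensional form,
and the examples showing that the constants are optimal. In
Section~\ref{sec:cons} we treat monotropic programs and monotone operators.
Section~\ref{sec:end} gives two open questions.

\section{Preliminaries}\label{sec:pre}

Throughout, $X$ is a real Banach space. We use the standard notation of convex
analysis \cite{Rock,Zal}: $\iota_C$, $\sigma_C$ and $N_C$ are the indicator
function, support function and normal cone operator of $C$, and $\Box$ is
infimal convolution. We put $\RR_+C:=\{tc\mid t\ge0,\ c\in C\}$. Convex cones
contain the origin and need not be closed.

Let $[m]:=\{1,\ldots,m\}$. A \emph{subfamily} is a nonempty subset of $[m]$.
Given proper lower semicontinuous convex functions
$f_i\colon X\to\left]-\infty,+\infty\right]$ and $I\subseteq[m]$, set
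\[
D_i:=\dom f_i,\qquad D_I:=\bigcap_{i\in I}D_i,\qquad
f_I:=\sum_{i\in I}f_i,\qquad h_I:=\mathop{\Box}_{i\in I}f_i^*,
\]
with $f_\varnothing:=0$ and $h_\varnothing:=\iota_{\{0\}}$. We always assume that
$D:=D_{[m]}$ is nonempty. Then $-\infty<f_I^*\le h_I$. Since $v_P=-f_{[m]}^*$
and $v_D=-h_{[m]}$, the largest duality gap of a subfamily $I$ is
\[
\gamma(I):=\inf\{\delta\ge0\mid h_I\le f_I^*+\delta\ \text{on }X^*\}\in[0,+\infty].
\]
For $x\in D$ and $\varepsilon>0$, we consider four properties of $I$:
\begin{itemize}
\item[(Z)] $\gamma(I)=0$;
\item[(E)] $\sum_{i\in I}\epi f_i^*$ is weak$^*$ closed;
\item[(S$_x$)] $\partial f_I(x)=\sum_{i\in I}\partial f_i(x)$;
\item[(B$_{x,\varepsilon}$)] $\sum_{i\in I}\partial_\varepsilon f_i(x)$ is weak$^*$ closed.
\end{itemize}
Singletons have all four. Our hypothesis involves an integer $k\ge0$:
\begin{equation}\tag{H$_k$}
\aff D\text{ is closed and has codimension at most $k$ in each }\aff D_i.
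\end{equation}
No interior point is required. In $\RR^d$, (H$_k$) holds with $k=d-\dim D$.

\begin{fact}\label{F:clo}
\emph{(See \cite{BurJey,BotWan} and \cite[Lemma~3.7 and Proposition~3.11]{BBY}.)}
The set $\epi f_I^*$ is the weak$^*$ closure of $\sum_{i\in I}\epi f_i^*$, and
$f_I^*$ is the weak$^*$ lower semicontinuous hull of $h_I$. Property {\rm(E)}
holds if and only if {\rm(Z)} holds and the infimal convolution $h_I$ is exact.
In that case $\partial f_I=\sum_{i\in I}\partial f_i$.
\end{fact}

\begin{fact}[Attouch and Brezis]\label{F:AB}
\emph{(See \cite{AB} or \cite[Theorem~2.8.7]{Zal}.)}
Let $\varphi,\psi$ be proper lower semicontinuous convex functions on $X$ such
that $\RR_+(\dom\varphi-\dom\psi)$ is a closed subspace. Then
$(\varphi+\psi)^*=\varphi^*\Box\psi^*$, and the infimal convolution is exact.
Hence $\epi(\varphi+\psi)^*=\epi\varphi^*+\epi\psi^*$ and
$\partial(\varphi+\psi)=\partial\varphi+\partial\psi$.
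\end{fact}

\begin{fact}\label{F:eps}
\emph{(See \cite[Theorem~2.4.11]{Zal}.)}
For $x\in D_i$ and $\varepsilon>0$, the set $\partial_\varepsilon f_i(x)$ is
nonempty, convex and weak$^*$ closed. Its support function on $X$ is
$u\mapsto\inf_{t>0}\big(f_i(x+tu)-f_i(x)+\varepsilon\big)/t$.
\end{fact}

\begin{fact}\label{F:int}
\emph{(See \cite[Lemma~4.2 and Corollary~4.4]{BBY}.)}
If the interiors of the sets $D_i$, $i\in I$, have a common point, then $I$ has
all four properties.
\end{fact}

\section{Main results}\label{sec:main}

We begin with the combinatorial part of the argument.

\begin{lemma}[Selection]\label{L:sel}
Let $Q_1,\ldots,Q_m$ be convex cones in a finite dimensional space $E$ with
$\bigcap_{i=1}^mQ_i=\{0\}$. Write $Q_I:=\bigcap_{i\in I}Q_i$ and
$Q_\varnothing:=E$. Let $j\in[m]$.
\begin{enumerate}
\item There is $I\ni j$ such that $Q_I$ is a subspace and
$|I|\le1+\dim Q_j-\dim Q_I$.
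\item If $Q_j$ is not a subspace, there is $W\ni j$ such that $Q_W=\{0\}$ and
$|W|\le2\dim Q_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): We claim that if $I$ is a subfamily and $Q_I$ is not a subspace, then there
is a nonempty $J\subseteq[m]\setminus I$ with
\begin{equation}\label{drop}
\dim Q_{I\cup J}\le\dim Q_I-|J|.
\end{equation}
Let $U:=\ri Q_I$. This set is nonempty and stable under positive scaling, and
$U+Q_I\subseteq U$. Since $Q_I$ is not a subspace, $0\notin U$. Hence
$U\cap Q_{[m]\setminus I}=\varnothing$. Choose $J\subseteq[m]\setminus I$
minimal with $U\cap Q_J=\varnothing$. Then $J\ne\varnothing$, and for each
$i\in J$ we can pick $p_i\in U\cap Q_{J\setminus\{i\}}$.

Suppose that the vectors $p_i$ are linearly dependent modulo
$\spand Q_{I\cup J}=Q_{I\cup J}-Q_{I\cup J}$. Separating the coefficients by
sign, we obtain
\[
z:=q+\sum_{i\in J_+}\alpha_ip_i=q'+\sum_{i\in J_-}\alpha_ip_i ,
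\]
where $q,q'\in Q_{I\cup J}$, all $\alpha_i>0$, the sets $J_+,J_-\subseteq J$ are
disjoint, and $J_+\ne\varnothing$. The first expression shows that $z\in U$ and
that $z\in Q_l$ for $l\in J\setminus J_+$. The second shows that $z\in Q_l$ for
$l\in J\setminus J_-$. Thus $z\in U\cap Q_J$, a contradiction. So the vectors
$p_i\in Q_I$ are independent modulo $\spand Q_{I\cup J}$, which proves
\eqref{drop}.

Now start from $I=\{j\}$ and replace $I$ by $I\cup J$ for as long as $Q_I$ is
not a subspace. By \eqref{drop}, the inequality in (i) is preserved. The
process stops because $Q_{[m]}$ is a subspace.

(ii): Consider the sets $W\ni j$ for which
\begin{equation}\label{inv}
Q_W\text{ is a subspace}\quad\text{and}\quad|W|\le2(\dim Q_j-\dim Q_W).
\end{equation}
The set $I$ from (i) is one of them. Indeed, $|I|\ge2$ because $Q_j$ is not a
subspace, and so $|I|\le2(|I|-1)\le2(\dim Q_j-\dim Q_I)$.

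Choose $W$ satisfying \eqref{inv} with $\dim Q_W$ minimal, and suppose that
$Q_W\ne\{0\}$. Then $Q_W\not\subseteq Q_i$ for some $i$. Apply (i) to the cones
$Q_1\cap Q_W,\ldots,Q_m\cap Q_W$ and the index $i$. We get $I'\ni i$ such that
$Q_{W\cup I'}$ is a subspace and $|I'|\le1+s$, where
$s:=\dim Q_W-\dim Q_{W\cup I'}$. This subspace lies in $Q_i$, so it differs from
$Q_W$. Hence $s\ge1$ and $|I'|\le2s$. Therefore $W\cup I'$ satisfies
\eqref{inv}, contrary to minimality.
\end{proof}

For a subfamily $I$, let $M_I$ be the subspace parallel to $\aff D_I$, and put
$M:=M_{[m]}$. The convex cone
\[
K_I:=\RR_+(D_I-D)
\]
contains $M$ and spans $M_I$, and $K_{[m]}=M$. We call $I$ \emph{balanced} if
$K_I$ is a subspace, that is, if $K_I=M_I$. The next lemma uses only the
convexity of the sets $D_i$.

\begin{lemma}\label{L:bal}
Assume {\rm(H$_k$)}.
\begin{enumerate}
\item If $I$ and $J$ are balanced, then so is $I\cup J$. Moreover, for every
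convex set $C$ with $D_J\subseteq C\subseteq\aff D_J$, the cone $\RR_+(D_I-C)$
is a closed subspace.
\item Every $j\in[m]$ belongs to a balanced subfamily $I_j$ with $|I_j|\le k+1$.
\item If $\{j\}$ is not balanced, there is $W_j\ni j$ with $|W_j|\le2k$ such
that every subfamily containing $W_j$ is balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
First we show that
\begin{equation}\label{cap}
K_I=\bigcap_{i\in I}K_{\{i\}}.
\end{equation}
The inclusion $\subseteq$ is clear. Let $z$ belong to the right side. For each
$i\in I$ there are $a_i\in D$ and $t_i>0$ with $a_i+t_iz\in D_i$. By convexity
we may replace every $t_i$ by $t:=\min_it_i$. Let $a\in D$ be the average of the
points $a_i$. For each $i\in I$, the point $a+tz/|I|$ is the average of
$a_i+tz$ and the points $a_l$, $l\ne i$, so it lies in $D_i$. Hence $z\in K_I$.

(i): The first assertion follows from \eqref{cap}. The convex cone
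$\RR_+(D_I-C)$ contains $K_I=M_I$ and $-K_J=M_J$, and it is contained in
$M_I+M_J$. So it equals $M_I+M_J$. This subspace is closed, because it contains
the closed subspace $M$ with finite codimension.

(ii), (iii): Let $Q_i$ be the image of $K_{\{i\}}$ in $X/M$. Then
$\dim Q_i\le k$, so these cones lie in a finite dimensional space. Since
$K_{\{i\}}+M=K_{\{i\}}$, \eqref{cap} shows that $K_I$ is the preimage of
$Q_I=\bigcap_{i\in I}Q_i$. Thus $Q_{[m]}=\{0\}$, and $I$ is balanced exactly
when $Q_I$ is a subspace. Apply Lemma~\ref{L:sel}, noting that $Q_W=\{0\}$
implies $Q_J=\{0\}$ for all $J\supseteq W$.
\end{proof}

The analytic part is the following proposition. It is essential that $I$ and
$J$ may overlap, because one function may be needed to balance many others.

\begin{proposition}[Gluing]\label{P:glue}
Assume {\rm(H$_k$)}, and let $I$ and $J$ be balanced. Then
\begin{equation}\label{subadd}
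\gamma(I\cup J)\le\gamma(I)+\gamma(J).
\end{equation}
If both $I$ and $J$ have one of the properties {\rm(Z)}, {\rm(E)},
{\rm(S$_x$)}, then $I\cup J$ has that property.
\end{proposition}

\begin{proof}
The set $\aff D_J$ is closed by (H$_k$). Hence
$g:=f_{J\setminus I}+\iota_{\aff D_J}$ is proper, lower semicontinuous and
convex. We have $D_J\subseteq\dom g\subseteq\aff D_J$ and
\begin{equation}\label{split}
f_J=f_{I\cap J}+g,\qquad f_{I\cup J}=f_I+g .
\end{equation}
By Lemma~\ref{L:bal}(i), Fact~\ref{F:AB} applies to the pair $f_I,g$.

To prove \eqref{subadd}, we may assume that its right side is finite. Since all
the domains contain $D$, none of the infimal convolutions below takes the value
$-\infty$. The first identity in \eqref{split} gives
$f_J^*\le h_{I\cap J}\Box g^*$. Therefore
\begin{align*}
h_{I\cup J}=h_{I\setminus J}\Box h_J
&\le\big(h_{I\setminus J}\Box f_J^*\big)+\gamma(J)\\
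&\le\big(h_{I\setminus J}\Box h_{I\cap J}\Box g^*\big)+\gamma(J)
=\big(h_I\Box g^*\big)+\gamma(J)\\
&\le\big(f_I^*\Box g^*\big)+\gamma(I)+\gamma(J)
=f_{I\cup J}^*+\gamma(I)+\gamma(J),
\end{align*}
where the last step uses Fact~\ref{F:AB}. This proves \eqref{subadd} and the
assertion about (Z).

For (E), let $\Sigma(\varphi):=\epi\varphi^*$. For (S$_x$), let
$\Sigma(\varphi):=\partial\varphi(x)$. In both cases
$\Sigma(\varphi)+\Sigma(\psi)\subseteq\Sigma(\varphi+\psi)$. Put
$\Sigma_L:=\sum_{i\in L}\Sigma(f_i)$ and $\Sigma_\varnothing:=\{0\}$. A subfamily
$L$ has the property in question if and only if $\Sigma(f_L)=\Sigma_L$; for (E)
this is Fact~\ref{F:clo}. If $I$ and $J$ have it, then Fact~\ref{F:AB} and
\eqref{split} give
\[
\Sigma(f_{I\cup J})=\Sigma(f_I)+\Sigma(g)
=\Sigma_{I\setminus J}+\Sigma_{I\cap J}+\Sigma(g)
\subseteq\Sigma_{I\setminus J}+\Sigma(f_J)=\Sigma_{I\cup J}.
\]
The reverse inclusion always holds.
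\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $f_1,\ldots,f_m$ be proper lower semicontinuous convex functions on a Banach
space, with $D\ne\varnothing$, and assume {\rm(H$_k$)}. Fix $x\in D$ and
$\varepsilon>0$, and let $\mathcal P$ be one of {\rm(Z)}, {\rm(E)},
{\rm(S$_x$)}, {\rm(B$_{x,\varepsilon}$)}.
\begin{enumerate}
\item If every subfamily with at most $k+1$ members has $\mathcal P$, then $[m]$
has $\mathcal P$.
\item If $[m]$ fails $\mathcal P$, there is a subfamily $W$ with $|W|\le2k$ such
that every subfamily containing $W$ fails $\mathcal P$.
\item If $m\ge k+1$, then
$\displaystyle\gamma([m])\le(m-k)\max_{|I|\le k+1}\gamma(I)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) and (ii) first when $\mathcal P$ is (Z), (E) or (S$_x$). By
Lemma~\ref{L:bal}(i), Proposition~\ref{P:glue} and induction, $[m]$ has
$\mathcal P$ whenever it is a union of balanced subfamilies having $\mathcal P$.

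(i): The subfamilies $I_1,\ldots,I_m$ of Lemma~\ref{L:bal}(ii) form such a union.

(ii): Suppose that there is no such $W$. If $\{j\}$ is balanced, let
$J_j:=\{j\}$. Otherwise, let $J_j$ be a subfamily which contains the set $W_j$
of Lemma~\ref{L:bal}(iii) and has $\mathcal P$. Each $J_j$ is balanced, contains
$j$ and has $\mathcal P$. Hence $[m]$ has $\mathcal P$, a contradiction.

Next let $\mathcal P$ be (B$_{x,\varepsilon}$), and let $s_i$ be the support
function of $\partial_\varepsilon f_i(x)$ on $X$. It is proper, lower
semicontinuous and sublinear. By Fact~\ref{F:eps},
\[
\dom s_i=\RR_+(D_i-x),\qquad\bigcap_{i=1}^m\dom s_i=\RR_+(D-x).
\]
These sets have affine hulls $M_{\{i\}}$ and $M$, so $s_1,\ldots,s_m$ satisfy
(H$_k$). By the separation theorem,
\[
\partial s_i(0)=\partial_\varepsilon f_i(x),\qquad
\partial\Big(\sum_{i\in I}s_i\Big)(0)
=\overline{\sum_{i\in I}\partial_\varepsilon f_i(x)}^{\,\wk}.
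\]
Thus $I$ has (B$_{x,\varepsilon}$) for the functions $f_i$ if and only if it has
(S$_0$) for the functions $s_i$. The case already proved gives (i) and (ii).

(iii): This is trivial for $m=k+1$, so let $m\ge k+2$. The subfamilies
$U_t:=I_1\cup\cdots\cup I_t$ are balanced, $|U_1|\le k+1$, and $U_m=[m]$. Let $t$
be the largest index with $|U_t|\le k+1$. Then $t<m$ and $|U_{t+1}|\ge k+2$. The
set $[m]$ is the union of $U_t$, $I_{t+1}$ and the $I_j$ with $j\notin U_{t+1}$.
These are at most $2+(m-k-2)=m-k$ balanced subfamilies, each with at most $k+1$
members. Now apply \eqref{subadd} repeatedly.
\end{proof}

\begin{remark}
(a) By \cite[Theorem~3.2]{BBY}, property (Z) in Theorem~\ref{main} may be
replaced by the inclusion \eqref{BBY}, or by the weak$^*$ lower semicontinuity
of $h_I$.

(b) Let $k\geq1$ and fix $r$ with $2k\le r\le m$. By (ii), it suffices to test
the subfamilies with \emph{exactly} $r$ members. Also, if $[m]$ fails, then a
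uniformly random subset of $[m]$ fails with probability at least $4^{-k}$,
however large $m$ is.
\end{remark}

In finite dimensions no hypothesis is needed, and for two of the properties we
gain one dimension.

\begin{corollary}\label{C:fin}
Let $X=\RR^d$. Parts {\rm(i)} and {\rm(ii)} of Theorem~\ref{main} hold with
$k=d$ for {\rm(E)} and {\rm(S$_x$)}, and with $k=d-1$ for {\rm(Z)} and
{\rm(B$_{x,\varepsilon}$)}. Part {\rm(iii)} holds with $k=d-1$.
\end{corollary}

\begin{proof}
Hypothesis (H$_d$) always holds, and (H$_{d-1}$) holds unless $D$ is a
singleton. So let $D=\{x\}$. Then $f_{[m]}^*$ is finite everywhere and is the
closure of the convex function $h_{[m]}$. By \cite[Theorem~7.4]{Rock}, the two
coincide, and $\gamma([m])=0$. By Fact~\ref{F:eps}, the convex set
$\sum_{i=1}^m\partial_\varepsilon f_i(x)$ has support function $\iota_{\{0\}}$.
It is therefore dense in $\RR^d$, and so equal to $\RR^d$. Thus $[m]$ has (Z)
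and (B$_{x,\varepsilon}$), and there is nothing to prove.
\end{proof}

\begin{corollary}[Minkowski sums]\label{C:mink}
Let $C_1,\ldots,C_m\subseteq\RR^d$ be nonempty closed convex sets whose sum is
not closed. Then some partial sum with at most $d$ terms is not closed.
Moreover, there is $W\subseteq[m]$ with $|W|\le2d-2$ such that
$\sum_{i\in J}C_i$ is not closed for any $J$ with $W\subseteq J\subseteq[m]$.
\end{corollary}

\begin{proof}
Let $f_i:=\sigma_{C_i}$. Then $0\in D$ and $\partial_1f_i(0)=C_i$. Apply
Corollary~\ref{C:fin} to (B$_{0,1}$).
\end{proof}

The next three examples show that every constant above is optimal. We write
$e_1,\ldots,e_k$ for the standard basis of $\RR^k$, and
$\mathbf1:=e_1+\cdots+e_k$.

\begin{example}\label{E:1}
Let $k\ge1$, $m\ge k+1$ and $X=\RR^k\times\RR$. Define
$\theta(p,q):=e^{-\sqrt{-pq}}$ if $p\le0\le q$, and $\theta(p,q):=+\infty$
otherwise. Set
\[
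f_i:=\iota_{\{(u,t)\,\mid\,u_i\le0\}}\quad(i\le k),\qquad
f_i(u,t):=\theta^*(u_1+\cdots+u_k,\,t)\quad(i>k).
\]
Then (H$_k$) holds, $\max_{|I|\le k+1}\gamma(I)=1$ and $\gamma([m])=m-k$. If
$m=k+1$, every proper subfamily has all four properties, while $[m]$ fails (Z),
(E), (S$_0$) and (B$_{0,1/2}$).
\end{example}

\begin{proof}
The function $\theta$ is lower semicontinuous, and it is convex because
$\sqrt{-pq}$ is concave on the quadrant $p\le0\le q$. Since $\theta$ is bounded
on that quadrant, $\dom\theta^*=[0,+\infty[\,\times\,]-\infty,0]$. Hence
$D=\{0\}\times\,]-\infty,0]$, and (H$_k$) holds. If $I$ omits an index $i\le k$,
or contains no index $i>k$, then Fact~\ref{F:int} applies to $I$.

Now let $I$ consist of $1,\ldots,k$ and $n\ge1$ further indices. For $i\le k$,
$f_i^*$ is the indicator function of $\RR_+e_i\times\{0\}$. For $i>k$, we have
$f_i^*(p\mathbf1,q)=\theta(p,q)$, and $f_i^*=+\infty$ off $\RR\mathbf1\times\RR$.
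Therefore
\[
h_I(v,q)=\inf\Big\{\sum_{j=1}^n\theta(p_j,q_j)\ \Big|\
\sum_{j=1}^np_j\le\min_iv_i,\ \sum_{j=1}^nq_j=q\Big\}
=\begin{cases}0,&q>0,\\ n,&q=0,\\ +\infty,&q<0.\end{cases}
\]
By Fact~\ref{F:clo}, $f_I^*=\iota_{\{q\ge0\}}$, and so $\gamma(I)=n$.

Let $m=k+1$. Then $[m]$ fails (Z), and hence (E). The infimum of $\theta$ is $0$
and is not attained. Thus $\partial f_m(0)=\varnothing$, whereas
$\partial f_{[m]}(0)=\{q\ge0\}$. Finally,
$\partial_{1/2}f_m(0)=\{(p\mathbf1,q)\mid\theta(p,q)\le1/2\}$, and so
$\sum_{i=1}^m\partial_{1/2}f_i(0)=\RR^k\times\,]0,+\infty[$, which is not closed.
\end{proof}

With $d=k+1$, the sets $\partial_{1/2}f_i(0)$ show that the number $d$ in
Corollary~\ref{C:mink} cannot be lowered.

\begin{example}\label{E:2}
On $\RR^d$, let $f_i:=\iota_{\{u_i\le0\}}$ for $i\le d$. Let
$f_{d+1}(u):=-\sqrt{u_1+\cdots+u_d}$ where the sum is nonnegative, and
$f_{d+1}(u):=+\infty$ elsewhere. Every proper subfamily has all four properties,
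by Fact~\ref{F:int}. The whole family fails (S$_0$), and hence (E), because
$f_{[d+1]}=\iota_{\{0\}}$ and $\partial f_{d+1}(0)=\varnothing$.
\end{example}

\begin{example}\label{E:3}
For $i=1,\ldots,k$, define finite convex functions on $\RR^k$ by
\[
\theta_{\pm i}(p):=\max\Big\{e^{\pm p_i},\ \sum_{l\ne i}p_l^2\Big\}.
\]
\begin{enumerate}
\item Any $2k-1$ of the $2k$ functions $f_{\pm i}:=\theta_{\pm i}^*$ on $\RR^k$
have (E) and (S$_0$). The whole family has neither.
\item Any $2k-1$ of the $2k$ sets $C_{\pm i}:=\epi\theta_{\pm i}\subseteq\RR^{k+1}$
have a closed sum. The sum of all of them is $\RR^k\times\,]0,+\infty[$.
\end{enumerate}
Consequently, the bounds on $|W|$ in Theorem~\ref{main} and in
Corollaries~\ref{C:fin} and~\ref{C:mink} are optimal.
\end{example}

\begin{proof}
Each $\theta_{\pm i}$ is positive and has infimum $0$. Hence $f_{\pm i}(0)=0$ and
$\partial f_{\pm i}(0)=\varnothing$. Letting $p$ run along $\mp e_i$, we see that
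$\dom f_{\pm i}\subseteq\{u\mid\pm u_i\ge0\}$. So the sum of all the $f_{\pm i}$
is $\iota_{\{0\}}$, and the whole family fails (S$_0$) and (E). By
Fact~\ref{F:clo}, the sum of all the $C_{\pm i}$ is a convex set with closure
$\RR^k\times[0,+\infty[$. It misses $\RR^k\times\{0\}$, so it equals
$\RR^k\times\,]0,+\infty[$.

Now omit one function. The case $k=1$ is trivial, so let $k\ge2$. By symmetry we
may assume that $\theta_{-k}$ is omitted. Put $n:=2k-2$ and
\[
\mu(a):=\min_{\tau\in\RR}\big\{n\tau^2+e^{a-n\tau}\big\}\qquad(a\in\RR).
\]
This is a finite convex function. The minimizer satisfies $2\tau=e^{a-n\tau}$,
so it is positive. Let $h$ be the infimal convolution of the remaining functions
$\theta_\nu$. We have $\theta_{\pm i}(p)\ge p_k^2$ for $i<k$, and
$\theta_{+k}(p)\ge e^{p_k}$. By convexity of the square, $h(p)\ge\mu(p_k)$.

Conversely, given $p$, let $\tau>0$ be the minimizer for $a=p_k$. Write $p$ as
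the sum of the vectors
\[
p^{+i}:=\tau e_k-Te_i,\quad p^{-i}:=\tau e_k+(p_i+T)e_i\quad(i<k),\qquad
p^{+k}:=(p_k-n\tau)e_k .
\]
Since $\tau\neq0$, for large $T$ we have $\theta_{\pm i}(p^{\pm i})=\tau^2$ for
all $i<k$. Also $\theta_{+k}(p^{+k})=e^{p_k-n\tau}$. Thus $h(p)=\mu(p_k)$, and
the infimal convolution is continuous and exact. So the sum of the $2k-1$
epigraphs is the closed set $\epi h$. This proves (i) and (ii).

For the last assertion, note that the support functions of the $C_{\pm i}$ have
common domain $\{0\}\times\,]-\infty,0]$, so they satisfy (H$_k$) on
$\RR^{k+1}$. For support functions, each of (Z), (E), (S$_0$) and
(B$_{0,\varepsilon}$) says that the corresponding sum of sets is closed. In both
(i) and (ii), every $W$ with $|W|<2k$ is contained in a subfamily with $2k-1$
members, and that subfamily does not fail.
\end{proof}

\section{Further consequences of the main theorem}\label{sec:cons}

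We first return to extended monotropic programming. Let $Z_i$ be real vector
spaces, let $\varphi_i\colon Z_i\to\left]-\infty,+\infty\right]$ be proper and
convex, and let $T_i\colon Z_i\to\RR^d$ be linear. For a subfamily $I$ and
$b\in\RR^d$, the program formed by the blocks in $I$ and its Lagrangian dual
have the values
\begin{align*}
p_I(b)&:=\inf\Big\{\sum_{i\in I}\varphi_i(z_i)\ \Big|\ \sum_{i\in I}T_iz_i=b\Big\},\\
q_I(b)&:=\sup_{y\in\RR^d}\Big\{\scal{y}{b}-\sum_{i\in I}f_i(y)\Big\},
\quad\text{where } f_i(y):=\sup_{z\in Z_i}\{\scal{y}{T_iz}-\varphi_i(z)\}.
\end{align*}

\begin{corollary}[Monotropic programs]\label{C:mono}
Suppose that the dual of the full program is feasible, that is,
$\bigcap_{i=1}^m\dom f_i\ne\varnothing$. If $p_I=q_I$ on $\RR^d$ whenever
$|I|\le d$, then $p_{[m]}=q_{[m]}$ on $\RR^d$. If $p_I=q_I$ and all finite
infima $p_I(b)$ are attained whenever $|I|\le d+1$, then the same is true for
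$I=[m]$.
\end{corollary}

\begin{proof}
The functions $f_i$ are proper, lower semicontinuous and convex, and
$q_I=f_I^*$. The hypothesis for singletons gives $p_{\{i\}}=f_i^*$, and hence
$p_I=h_I$ for all $I$. So the first assertion is Corollary~\ref{C:fin} for (Z).
In the second, the finite infima $p_{\{i\}}(b)$ are attained. Hence attainment
in $p_I$ is equivalent to exactness of $h_I$. By Fact~\ref{F:clo}, the assertion
is Corollary~\ref{C:fin} for (E).
\end{proof}

\begin{remark}
For nonconvex separable programs under compactness assumptions, Aubin and
Ekeland \cite{AE} bound the duality gap independently of the number of blocks.
The gaps of convex programs behave differently. Take $\varphi_i=f_i^*$ from
Example~\ref{E:1} and $T_i=\mathrm{Id}$. Then no $d$ blocks have a gap larger
than $1$, but the full program has gap $m-d+1$.
\end{remark}

Without a bound on the dimension, there is no relation at all between the
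subfamilies.

\begin{corollary}\label{C:univ}
Let $\mathcal F$ be any collection of subsets of $[m]$, each with at least two
elements. There are lower semicontinuous sublinear functions $f_1,\ldots,f_m$ on
a finite dimensional space such that, for each of {\rm(Z)}, {\rm(E)},
{\rm(S$_0$)}, {\rm(B$_{0,\varepsilon}$)}, the subfamilies which fail are exactly
the members of $\mathcal F$.
\end{corollary}

\begin{proof}
We may assume $\mathcal F\neq\varnothing$. For $F\in\mathcal F$,
Example~\ref{E:1} provides nonempty closed convex sets
$C_i^F\subseteq\RR^{|F|}$, $i\in F$, whose sum is not closed while all proper
partial sums are closed. For $i\notin F$, put $C_i^F:=\RR^{|F|}$. Then
$\sum_{i\in I}C_i^F$ fails to be closed exactly when $I=F$. Let
$C_i:=\prod_{F\in\mathcal F}C_i^F$. A product of nonempty sets is closed if and
only if each factor is closed. Hence $\sum_{i\in I}C_i$ fails to be closed
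exactly when $I\in\mathcal F$. Take $f_i:=\sigma_{C_i}$.
\end{proof}

Finally, the method extends from subdifferentials to monotone operators. We use
three classical results on $\RR^d$.

\begin{fact}\label{F:mono}
\emph{(See \cite[Theorems~12.12 and~12.41, Corollary~12.44]{RW}.)}
Let $A,B\colon\RR^d\rightrightarrows\RR^d$ be maximally monotone. Then
$\mathrm{Id}+\lambda A$ is surjective for every $\lambda>0$. The set
$\overline{\dom A}$ is convex, and its relative interior lies in $\dom A$. If
$\ri\dom A\cap\ri\dom B\ne\varnothing$, then $A+B$ is maximally monotone.
\end{fact}

\begin{theorem}\label{T:mono}
Let $A_1,\ldots,A_m\colon\RR^d\rightrightarrows\RR^d$ be maximally monotone, and
write $A_I:=\sum_{i\in I}A_i$. Suppose that $A_{[m]}$ is not maximally monotone.
Then $A_I$ is not maximally monotone for some subfamily $I$ with $|I|\le d+1$.
Moreover, there is a subfamily $W$ with $|W|\le2d$ such that $A_J$ is not
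maximally monotone for any $J\supseteq W$. Both bounds are optimal.
\end{theorem}

\begin{proof}
Let $D_i:=\conv\dom A_i$, and define $D_I$ and $D$ as before. If
$D=\varnothing$, Helly's theorem gives $W$ with $|W|\le d+1\le2d$ and
$D_W=\varnothing$. Then $A_J$ has empty graph for every $J\supseteq W$, and we
are done. So assume $D\ne\varnothing$. Lemma~\ref{L:bal} then applies with
$k=d$.

First we show that
\begin{equation}\label{domain}
A_I\text{ maximally monotone}\quad\Longrightarrow\quad
\ri D_I\subseteq\dom A_I\subseteq D_I .
\end{equation}
The second inclusion is clear. Let $x\in D_I$ and $i\in I$. Write $x$ as a
convex combination of points $a_l\in\dom A_i$, and pick $a_l^*\in A_ia_l$. For
$y^*\in A_iy$, monotonicity gives $\scal{a_l-y}{y^*}\le\scal{a_l-y}{a_l^*}$.
Taking the convex combination and then summing over $i\in I$, we find $c>0$ such
that
\[
\scal{x-y}{y^*}\le c\,(1+\|x-y\|)\qquad\text{whenever }y^*\in A_Iy .
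\]
By Fact~\ref{F:mono}, for $\lambda>0$ there is $y_\lambda$ with
$(x-y_\lambda)/\lambda\in A_Iy_\lambda$. Thus
$\|x-y_\lambda\|^2\le\lambda c\,(1+\|x-y_\lambda\|)$, and $y_\lambda\to x$ as
$\lambda\downarrow0$. Hence $\overline{\dom A_I}=\overline{D_I}$, and
\eqref{domain} follows from Fact~\ref{F:mono}.

Next, let $I$ and $J$ be balanced, with $A_I$ and $A_J$ maximally monotone. We
claim that $A_{I\cup J}$ is maximally monotone. Put $V:=\aff D_J$ and
$A_\varnothing:=0$. Let $B$ be a maximally monotone extension of the monotone
operator $A_{J\setminus I}+N_V$. Then $\dom A_J\subseteq\dom B$. At any
$a\in\dom A_J$, the set $Ba$ contains a translate of $M_J^\perp$. By
monotonicity, every $y\in\dom B$ therefore satisfies $y-a\in M_J$. Together with
\eqref{domain}, this gives
\[
\ri D_J\subseteq\dom B\subseteq V .
\]
The operator $A_{I\cap J}+B$ is monotone and extends $A_J$, so it equals $A_J$.
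Consequently,
\[
A_{I\cup J}=A_{I\setminus J}+A_J=A_I+B .
\]
By Lemma~\ref{L:bal}(i), $\RR_+(D_I-D_J)$ is a subspace. Hence
$0\in\ri(D_I-D_J)=\ri D_I-\ri D_J$. Since $\ri\dom A_I=\ri D_I$ and
$\ri\dom B\supseteq\ri D_J$, Fact~\ref{F:mono} proves the claim.

The proof of Theorem~\ref{main}(i) and (ii) used only Lemma~\ref{L:bal}, the
fact that singletons have the property, and its stability under unions of
balanced subfamilies. It therefore gives $I$ and $W$.

For optimality, recall that $\partial f_I$ is maximally monotone and extends
$\sum_{i\in I}\partial f_i$. So the latter is maximally monotone exactly when the
sum rule holds everywhere. Now use the subdifferentials of the functions in
Example~\ref{E:2}, and in Example~\ref{E:3}(i) with $k=d$.
\end{proof}

\section{Conclusion}\label{sec:end}

Under (H$_k$), and in particular in finite dimensions, each of the conditions
\eqref{BCQ}--\eqref{BBY} holds for a family once it holds for all subfamilies of
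a size that does not depend on $m$. We have found the least such size, the least
size of a persistent witness, and the exact rate at which duality gaps can
accumulate. We leave two questions open.
\begin{enumerate}
\item By \cite[Corollary~3.17]{BBY}, property (Z) implies the formula
$\partial f_I(x)=\bigcap_{\eta>0}\sum_{i\in I}\partial_\eta f_i(x)$. Does this
formula, at a fixed point $x$, have a Helly number of its own in $\RR^d$?
\item Does Theorem~\ref{T:mono} hold in reflexive spaces, with $k$ in place of
$d$, when the sets $\conv\dom A_i$ satisfy (H$_k$)?
\end{enumerate}

\end{document}
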